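\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\e}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\f}{\mathscr{F}}
\newcommand{\lr}{\mathcal{L}}
\newcommand{\pr}{\mathcal{P}}
\newcommand{\cw}{\mathcal{W}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\en}[1]{\|#1\|_{*}}
\allowdisplaybreaks[2]

\title{On the Nonlinear Drifts That Mean Field Monotonicity\\ Can Compensate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

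\begin{abstract}
\noindent We consider mean field games (MFGs) and mean field type control (MFTC) problems with dynamics $dX=(b(X,m)+v)\,ds+\sigma\,dB$ and control cost $\frac12|v|^2$, where $\sigma$ is constant and possibly degenerate. Call $b$ \emph{compensable} if some fixed level of displacement monotonicity of the other costs (of convexity, for MFTC) gives a unique solution for every horizon, every initial condition, and every additional linear running cost, which may vary between agents. We determine all compensable drifts in a class of smooth Lipschitz drifts containing the affine ones and the bounded ones with bounded derivatives. For the MFG they are the drifts $Ax+DU(x)+b_0(m)$. For the MFTC problem they are the sums of a linear function of the state and its mean and of a Wasserstein gradient. Neither family contains the other. For any other drift in the class, however small, and any level of monotonicity or convexity, some problem has two weak solutions. Agent-dependent costs are not needed for this when the drift is an external field plus a translation invariant interaction (a pairwise gradient interaction, for MFTC). For example, the Kuramoto drift is compensable for the planner but not for the game.\\

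\noindent\textbf{Keywords:} Mean field games; Mean field type control; Displacement monotonicity; Nonlinear drifts; Wasserstein gradients; Non-uniqueness.\\

\noindent\textbf{Mathematics Subject Classification (2020):} 49N80; 91A16; 93E20; 60H30.
\end{abstract}

\section{Introduction}

Mean field games (MFGs), which go back to Lasry--Lions \cite{LL} and Huang--Malham\'e--Caines \cite{HMC}, describe a large population of competing agents. In mean field type control (MFTC) problems, the population follows a planner. On long horizons, both need a structural hypothesis to be well posed. For displacement monotonicity in MFGs, see Ahuja \cite{Ah}, Gangbo--M\'esz\'aros--Mou--Zhang \cite{GMMZ}, M\'esz\'aros--Mou \cite{MM} and Jackson--Tangpi \cite{JT}. For convexity in MFTC problems, see Carmona--Delarue \cite{CD15,CD}. For other conditions and for examples of non-uniqueness, see Graber--M\'esz\'aros \cite{GM} and Bardi--Fischer \cite{BF}.

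Displacement monotonicity and convexity are adapted to linear dynamics. Bensoussan--Huang--Tang--Yam \cite{BHTY} treat both through one $\beta$-monotonicity condition. Building on \cite{BWYY1,BWYY2}, they also show that a sufficiently monotone cost can absorb a nonlinear drift. Their Assumptions (A1$'$) and (B1$'$) ask second derivatives of the drift to decay like $(1+|x|+|v|+W_2(m,\delta_0))^{-1}$, which offsets the growth of the adjoint process. For a drift of the common form $b(x,m)+v$, letting $|v|\to\infty$ shows that $b$ must then be affine in $x$. Hamiltonian conditions such as \cite[(1.9)]{JT} have the same consequence, since they make $p\cdot b+f$ convex in $x$ for every $p$. In this article we ask how much of this restriction is real: \emph{which drifts can be compensated by enough monotonicity?}

Let $(\Omega,\f,\{\f_s\},\mathbb P)$ be a complete filtered probability space with $\f_0$ atomless, carrying an $n$-dimensional Brownian motion $B$. Fix $b:\br^n\times\pr_2(\br^n)\to\br^n$ and any matrix $\sigma\in\br^{n\times n}$. For a horizon $T$, an initial state $\xi\in L^2_{\f_0}$, a continuous flow $m=(m_s)$ in $\pr_2(\br^n)$ and a control $v\in\lr^2_\f(0,T)$, set
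\begin{equation}\label{problem}
\left\{
\begin{aligned}
&X_s=\xi+\int_0^s\big[b(X_t,m_t)+v_t\big]dt+\sigma B_s,\\
&J(v;m)=\e\left[\int_0^T\Big(\tfrac12|v_s|^2+f(s,X_s,m_s)+I_s\cdot X_s\Big)ds+g(X_T,m_T)\right].
\end{aligned}
\right.
\end{equation}
A solution of the MFG is a control that minimizes $J(\cdot\,;m)$ for a flow with $m_s=\lr(X_s)$. In the MFTC problem, one substitutes $m_s=\lr(X_s)$ first and then minimizes.

We call $I\in\lr^2_\f(0,T)$ the \emph{input}. It allows each agent to track a target of her own. Inputs also occur in the continuation method of \cite{BHTY}, and they cancel from all monotonicity inequalities. We call $b$ \emph{compensable} if there is a number $\Lambda$ such that the problem has exactly one solution for all $T,\xi,I$ and all $\Lambda$-monotone costs $f,g$ ($\Lambda$-convex costs, for MFTC); see Definition~\ref{def:comp}.

Our main results are Theorems~\ref{thm:mfg} and \ref{thm:mftc}. They assume that $b$ has bounded Lipschitz derivatives, and that
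\begin{equation}\label{def:W}
\cw(x,m):=\tfrac12|b(x,m)|^2+\tfrac12\tr\big(\sigma\sigma^\top D_xb(x,m)\big)
\end{equation}
has Lipschitz derivatives. Then $b$ is compensable for the MFG if and only if
\begin{equation}\label{form:G}
b(x,m)=Ax+DU(x)+b_0(m),
\end{equation}
and it is compensable for the MFTC problem if and only if
\begin{equation}\label{form:C}
b(x,m)=Ax+\bar A\int_{\br^n}y\,m(dy)+\partial_\mu\cu(m)(x).
\end{equation}
Here $A,\bar A$ are skew-symmetric matrices and $\partial_\mu\cu$ is a Wasserstein gradient. The nonlinear terms need not be small, and their derivatives need not decay.

If $b$ does not have the required form, then for each $\Lambda$ we construct a problem with two weak solutions. Its horizon is $O(1/\Lambda)$, and its cost gradients have Lipschitz constants $O(\Lambda)$. The construction uses random inputs in general. It uses only deterministic costs, common to all agents, if the drift is an external field plus a translation invariant interaction (a pairwise gradient interaction, for MFTC). We also show that for $n\ge2$ the only drifts that are compensable for the MFG with every quadratic control cost are $b_1x+b_0(m)$, as in the linear Assumption (A1) of \cite{BHTY}.

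Sufficiency rests on the fact that the work of a gradient field is a boundary term. This identity is classical in large deviations; see Freidlin--Wentzell \cite{FW}, and Dawson--G\"artner \cite{DG} for the mean field version. It is also an instance of the canonical transformations by which Bansil--M\'esz\'aros \cite{BM} uncover hidden monotonicity; see also \cite{LLMW}.

The main contribution is necessity. An agent who is led quickly along a long route saves a cost proportional to the work of $b$ along it. This saving depends on the position of the route, and it can outweigh any prescribed convexity. Fast loops are a familiar source of second order necessary conditions in geometric control, such as the Goh condition \cite{AS}. Here they have to yield two equilibria, in the presence of noise, with globally optimal agents and a globally monotone cost. We achieve this with a terminal cost that contains a scalar switch operated by the population. Graber \cite{Gr} has proved the necessity of displacement monotonicity of the \emph{cost} for a class of potential games. We know of no earlier characterization of the admissible \emph{dynamics}.

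Section~\ref{sec:res} gives the assumptions and the general obstruction. Sections~\ref{sec:mfg} and \ref{sec:mftc} classify the drifts for the MFG and for the MFTC problem. Section~\ref{sec:ex} contains examples and treats other quadratic control costs.

\subsection{Notations}

We write $\lr(X)$ for the law of $X$ and $\|X\|_2$ for its norm in $L^2:=L^2(\Omega;\br^n)$. The Hilbert space of square-integrable progressively measurable processes is $\lr^2_\f(0,T)$. The Wasserstein distances are $W_1$ and $W_2$, and matrices carry the operator norm. For a function $\phi(x,m)$, we put $D_m\phi(x,m)(y):=D_y\frac{d\phi}{d\nu}(x,m)(y)$, where $\frac{d\phi}{d\nu}$ is the linear functional derivative. Lipschitz constants refer to the distance $|x-x'|+W_2(m,m')+|y-y'|$. We write $\hat b(x,m)=\partial_\mu\cu(m)(x)$ if $X\mapsto\cu(\lr(X))$ has the Fr\'echet gradient $\hat b(X,\lr(X))$ on $L^2$. See \cite[Chapter 5]{CD} for this calculus.

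\section{Resonance as an Obstruction to Well-posedness}\label{sec:res}

\subsection{Assumptions and definitions}

We use the following assumptions on the drift.

\medskip
\textbf{(H1)} The derivatives $D_xb$ and $D_mb$ exist, are bounded by $L$, and are $L$-Lipschitz.

\textbf{(H2)} The derivative $D_x\cw$ of \eqref{def:W} exists and is $L$-Lipschitz.

\textbf{(H2$'$)} Both $D_x\cw$ and $D_m\cw$ exist and are $L$-Lipschitz.
\medskip

All three hold, for some $L$, if $b$ is affine in the state and its mean. They also hold if $b$ is bounded and both $b$ and $D_xb$ satisfy (H1). Only (H1) is used for necessity. It implies
\[
|b(x,m)-b(x',m')|\le L\big(|x-x'|+W_1(m,m')\big).
\]

All costs $f,g$ are measurable and bounded in absolute value by a multiple of $1+|x|^2+W_2^2(m,\delta_0)$. We call $g$ \emph{$\Lambda$-monotone} if $D_xg$ is Lipschitz and
\begin{equation}\label{mono}
\e\big[\big(D_xg(X',\lr(X'))-D_xg(X,\lr(X))\big)\cdot(X'-X)\big]\ge\Lambda\|X'-X\|_2^2,\qquad X,X'\in L^2.
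\end{equation}
This is the displacement quasi-monotonicity of \cite{BHTY} with parameter $-\Lambda$. We call $g$ \emph{$\Lambda$-convex} if $D_xg$ and $D_mg$ are Lipschitz and $X\mapsto\e[g(X,\lr(X))]-\frac\Lambda2\|X\|_2^2$ is convex. For $f$, the same properties are required uniformly in $s$.

\begin{definition}[\bf Compensable drifts]\label{def:comp}
The drift $b$ is compensable for the MFG (resp.\ for the MFTC problem) if there is $\Lambda\ge1$ such that this problem has exactly one solution for all $T>0$, $\xi\in L^2_{\f_0}$, $I\in\lr^2_\f(0,T)$ and all $\Lambda$-monotone (resp.\ $\Lambda$-convex) $f,g$. It is compensable without inputs if this is required only for $I=0$.
\end{definition}

A bounded deterministic input can be absorbed into $f$. When $I$ is a function of $(s,\xi)$, we also speak of \emph{weak solutions}. For these, only the law of $\xi$ is prescribed, and the filtered space carrying $(\xi,B)$ is part of the control, both for the solution and for its competitors.

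A \emph{configuration} consists of weights $\pi_1,\dots,\pi_N>0$ with sum $1$, vectors $a,\eta\in(\br^n)^N$, and $\rho\in(0,1]$, such that
\[
|\eta_i|\le\rho,\qquad |a_i-a_j|\ge5\rho\quad(i\ne j).
\]
We write $a^\theta:=a+\theta\eta$, and $m_x:=\sum_i\pi_i\delta_{x_i}$ for $x\in(\br^n)^N$. A \emph{route of duration $\ell$} is a smooth map $c:[0,\ell]\to(\br^n)^N$ with $|c_i'|\le1$, $c(0)=0$ and $c_1(\ell)=\dots=c_N(\ell)$. It is \emph{rigid} if $c_1=\dots=c_N$. Define
\begin{align*}
\Gamma_c(\theta)&:=\frac1\ell\sum_{i}\pi_i\int_0^\ell c_i'(t)\cdot b\big(a_i^\theta+c_i(t),m_{a^\theta+c(t)}\big)\,dt,\\
\Phi_c(\theta)&:=\frac1\ell\sum_{i}\pi_i\int_0^\ell c_i'(t)\cdot D_xb\big(a_i^\theta+c_i(t),m_{a^\theta+c(t)}\big)\eta_i\,dt.
\end{align*}
Thus $\Gamma_c$ is the average work of the drift. The function $\Phi_c$ is the part of $\Gamma_c'$ that is seen by agents who take the distribution as given.

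\begin{condition}[\bf Resonance]\label{cond:res}
There are a configuration and numbers $\delta,\ell_1>0$ such that, for every large integer $j$, some route $c$ of duration $j\ell_1$ satisfies
\begin{align}
\Phi_c(1)-\Phi_c(-1)&\ge\delta&&\text{(for the MFG)},\label{res:G}\\
\Gamma_c(1)+\Gamma_c(-1)-2\Gamma_c(0)&\ge\delta&&\text{(for the MFTC problem)}.\label{res:C}
\end{align}
We then call $b$ resonant for that problem, and rigidly resonant if the routes can be chosen rigid.
\end{condition}

\begin{remark}\label{rk:loop}
A closed polygon in $(\br^n)^N$ starting at $0$ becomes a route if it is parametrized so as to stop smoothly at the corners. Repeating it leaves $\Phi_c$ and $\Gamma_c$ unchanged, and reversing it changes their signs. Hence, if $b$ is not resonant, the left side of \eqref{res:G} (resp.\ \eqref{res:C}) vanishes for every configuration and every closed polygon. If $b$ is not rigidly resonant, this still holds for $N=1$.
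\end{remark}

\subsection{Resonant drifts are not compensable}

\begin{theorem}\label{thm:res}
Under Assumption (H1), suppose that $b$ is resonant for the MFG (resp.\ for the MFTC problem). Then it is not compensable for that problem. If it is rigidly resonant, it is not even compensable without inputs.

Moreover, there is a constant $C_b$ such that, for every $\Lambda\ge1$, some problem with the following data has two weak solutions with different terminal laws:
\begin{enumerate}
\item[(i)] $T\le C_b/\Lambda$, $f=\frac\Lambda2|x|^2$, and $\xi$ takes finitely many values;
\item[(ii)] $I$ is smooth in time and determined by $\xi$, and it is deterministic in the rigid case;
\item[(iii)] $g$ is $\Lambda$-monotone with $D_xg$ being $C_b\Lambda$-Lipschitz (resp.\ $\Lambda$-convex with $D_xg$ and $D_mg$ being $C_b\Lambda$-Lipschitz).
\end{enumerate}
\end{theorem}

\begin{proof}
We build a family of problems indexed by $\theta\in[-1,1]$, in which the agents of group $i$ end close to a common translate of $a_i^\theta$. We then let the population choose $\theta$, and show that two values are self-consistent.

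\medskip\noindent\emph{Step 1: a convex function that confines the groups.} Put
\[
\kappa:=8/\delta,\qquad C_0:=1+2\kappa L,\qquad r:=\min\{\rho,1/C_0\},\qquad \chi(y):=\sqrt{1+|y|^2}-1,
\]
and choose $K$ such that
\begin{equation}\label{K}
K\chi(y)\ge C_0|y|\qquad\text{for }|y|\ge r.
\end{equation}
Let $\mathrm{Max}$ be the convolution of $(t_i)\mapsto\max_it_i$ with an even smooth probability density supported in $[-1,1]^N$. It is smooth, convex and nondecreasing in each variable, and its first and second derivatives are bounded. It dominates $\max_it_i$, and it equals $t_i$ if $t_i\ge t_j+2$ for all $j\ne i$. Define
\[
\psi_i(y,\theta):=M\big(a_i\cdot y-\tfrac12|a_i|^2\big)+K\chi(y-a_i^\theta),\qquad \Psi:=\mathrm{Max}(\psi_1,\dots,\psi_N).
\]
Then $\Psi$ is smooth and jointly convex in $(y,\theta)$, with bounded first and second derivatives. If $|y-a_i|\le2\rho$ and $j\ne i$, the affine part of $\psi_i$ exceeds that of $\psi_j$ by
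\[
\tfrac M2\big(|y-a_j|^2-|y-a_i|^2\big)\ge\tfrac52M\rho^2 .
\]
We can therefore fix $M>0$ so that $\Psi=\psi_i$ in a neighbourhood of $\{|y-a_i|\le2\rho,\ |\theta|\le1\}$, for each $i$.

Let $\xi_i:=(1+M)a_i$ and
\[
q_i(y,\theta):=\tfrac12|y-\xi_i|^2+\Psi(y,\theta)-\tfrac12(M+M^2)|a_i|^2 .
\]
Expanding the square gives $q_i\ge\frac12|y-a_i|^2+K\chi(y-a_i^\theta)$, with equality where $\Psi=\psi_i$. For $|\theta|\le1$ and $d\in\br^n$, it follows that
\begin{gather}
q_i(a_i^\theta,\theta)=\tfrac12\theta^2|\eta_i|^2,\qquad
q_i(a_i^\theta+d,\theta)-q_i(a_i^\theta,\theta)\ge\tfrac12|d|^2-|d|+K\chi(d),\label{q1}\\
\partial_\theta\Psi(y,\theta)=\eta_i\cdot\big(y-a_i-D_yq_i(y,\theta)\big)\qquad\text{if }|y-a_i^\theta|<r.\label{q2}
\end{gather}

From now on, $C$ denotes constants that depend on $b$, $\sigma$ and the objects fixed so far. They do not depend on $\Lambda$, on $\theta$ or on the route. Given $\Lambda\ge1$, take a route from Condition~\ref{cond:res} with duration $\ell\in[\ell_0\Lambda,\ell_0\Lambda+\ell_1]$, and put
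\[
T:=\kappa/\ell,\qquad \varepsilon:=\sqrt T+\Lambda T,\qquad z:=c_1(\ell).
\]
By taking $\ell_0$ large, independently of $\Lambda$, we make $\varepsilon<1$ as small as we need.

\medskip\noindent\emph{Step 2: the frozen problems are almost static.} Take a smooth nondecreasing $\varphi:[0,T]\to[0,\ell]$ that vanishes on $[0,T-T^2]$ and satisfies $\varphi(T)=\ell$, $\varphi'(T)=0$. Let $\gamma_i:=c_i\circ\varphi$. Let $\tau$ be an $\f_0$-measurable index with law $\pi$. The \emph{frozen problem} with parameter $\theta\in[-1,1]$ has the data
\[
\xi=\xi_\tau,\qquad f=\tfrac\Lambda2|x|^2,\qquad I=\ddot\gamma_\tau-\Lambda\gamma_\tau,\qquad g_\theta(x)=\tfrac\Lambda2|x-z|^2+\tfrac1T\Psi(x-z,\theta).
\]
These costs are $\Lambda$-monotone and $\Lambda$-convex. Properties (i) and (ii) hold, since the $\xi_i$ are distinct.

Write $X=\gamma_\tau+Y$ with $Y_s=\xi+\int_0^su_t\,dt+\sigma B_s$. Then $v=\dot\gamma_\tau+u-b_s$, where $b_s:=b(X_s,m_s)$. As $b$ is Lipschitz, $v\mapsto u$ is a bijection of $\lr^2_\f(0,T)$, both for a fixed flow and for $m_s=\lr(X_s)$. We use $u$ as the control, and set
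\[
\en{u}^2:=T\,\e\int_0^T|u_s|^2ds .
\]
Let $J_\theta(u;\bar u)$ be the cost of $u$ against the flow $m_s=\lr(\gamma_\tau(s)+\bar Y_s)$ generated by a control $\bar u$. Since $\dot\gamma_\tau$ vanishes at $0$ and $T$, we have $\e\int_0^T(\dot\gamma_\tau\cdot u+\ddot\gamma_\tau\cdot Y)ds=0$. Expanding $|v|^2$, we find that, up to a constant independent of $(u,\bar u,\theta)$, the quantity $TJ_\theta(u;\bar u)$ equals
\begin{equation}\label{exact}
\tfrac12\en{u-b_\cdot}^2+\e\left[\Psi(Y_T,\theta)-T\int_0^T\dot\gamma_\tau\cdot b_s\,ds+\frac{\Lambda T}2\Big(\int_0^T|Y_s|^2ds+|Y_T|^2\Big)\right].
\end{equation}
For $Z\in L^2$, define
\[
V_i(y;Z):=\frac1\ell\int_0^\ell c_i'(t)\cdot b\big(y+c_i(t),\lr(Z+c_\tau(t))\big)\,dt .
\]
This is a deterministic function of $y$, which depends on $Z$ through $\lr(Z,\tau)$. We have $\Gamma_c(\theta)=\e[V_\tau(a_\tau^\theta;a_\tau^\theta)]$ and $\Phi_c(\theta)=\e[\eta_\tau\cdot D_yV_\tau(a_\tau^\theta;a_\tau^\theta)]$. By (H1),
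\begin{equation}\label{VLip}
\begin{aligned}
|V_i(y;Z)-V_i(y';Z')|&\le L\big(|y-y'|+\e|Z-Z'|\big),\\
|D_yV_i(y;Z)-D_yV_i(y';Z')|&\le L\big(|y-y'|+\|Z-Z'\|_2\big).
\end{aligned}
\end{equation}

We now estimate the terms of \eqref{exact}. First, $\|Y_s\|_2\le C+\en u$. Next, $\gamma_\tau$ is bounded by $\ell=\kappa/T$ and vanishes outside an interval of length $T^2$. The linear growth of $b$ therefore gives
\[
\en{b_\cdot}^2\le CT^2\big(1+\en u^2+\en{\bar u}^2\big)+CT^3\ell^2\le CT\big(1+\en u^2+\en{\bar u}^2\big).
\]
For $s\in[T-T^2,T]$ we have $\|Y_T-Y_s\|_2\le C\sqrt T(1+\en u)$, and likewise for $\bar Y$. Since $|\dot\gamma_\tau|\le\varphi'$ and $T\int_0^T\varphi'\,ds=\kappa$, we get
\[
\e\left|T\int_0^T\dot\gamma_\tau\cdot b_s\,ds-\kappa V_\tau(Y_T;\bar Y_T)\right|\le C\sqrt T\big(1+\en u+\en{\bar u}\big).
\]
Hence \eqref{exact} equals
\begin{equation}\label{static}
\tfrac12\en u^2+\e\big[\Psi(Y_T,\theta)-\kappa V_\tau(Y_T;\bar Y_T)\big]+\mathcal R,\qquad |\mathcal R|\le C\varepsilon\big(1+\en u^2+\en{\bar u}^2\big).
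\end{equation}

We draw two consequences. Suppose that $\en{\bar u}\le\en u$. Since $\Psi$ and $V_i$ are Lipschitz, both $T[J_\theta(u;\bar u)-J_\theta(0;\bar u)]$ and $T[J_\theta(u;u)-J_\theta(0;0)]$ are at least $\frac12\en u^2-C\en u-C\varepsilon(1+\en u^2)$. For small $\varepsilon$, there is thus a constant $R\le C$ such that
\begin{equation}\label{apriori}
J_\theta(u;\bar u)>J_\theta(0;\bar u)\quad\text{and}\quad J_\theta(u;u)>J_\theta(0;0)\qquad\text{if }\en u>R,\ \ \en{\bar u}\le\en u .
\end{equation}
Also, $\en u\ge\|Y_T-\xi-\sigma B_T\|_2$, with equality if $u$ is constant in time. So there is a number $C_*$, independent of $(u,\bar u,\theta)$, such that for controls with $\en u,\en{\bar u}\le C$,
\begin{equation}\label{twosided}
TJ_\theta(u;\bar u)-C_*-\e\big[q_\tau(Y_T,\theta)-\kappa V_\tau(Y_T;\bar Y_T)\big]\quad
\begin{cases}\ge-C\varepsilon&\text{always},\\ \le C\varepsilon&\text{if $u$ is constant in time}.\end{cases}
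\end{equation}

\medskip\noindent\emph{Step 3: the switch.} For a number $\mu$ to be chosen, let
\[
k_m(\theta):=\int\Psi(x-z,\theta)\,m(dx)+\tfrac12\theta^2+\mu\theta .
\]
Let $\vartheta(m)$ be its unique minimizer on $[-1,1]$, and let $G(m)$ be the minimum. Write $\theta=\vartheta(m)$ and $\theta'=\vartheta(m')$. Adding the two optimality inequalities gives
\begin{equation}\label{VI}
\big(k_{m'}'(\theta')-k_m'(\theta)\big)(\theta'-\theta)\le0 .
\end{equation}
Since $k_{m'}''\ge1$ and $|k_{m'}'-k_m'|\le CW_1(m,m')$, this yields $|\theta'-\theta|\le CW_1(m,m')$. If $X\sim m$ and $X'\sim m'$, then the joint convexity of $\Psi$ and \eqref{VI} give
\begin{align*}
&\e\big[\big(D_y\Psi(X'-z,\theta')-D_y\Psi(X-z,\theta)\big)\cdot(X'-X)\big]\\
&\qquad\ge-\e\big[\partial_\theta\Psi(X'-z,\theta')-\partial_\theta\Psi(X-z,\theta)\big](\theta'-\theta)\ge|\theta'-\theta|^2\ge0 .
\end{align*}
Moreover, $X\mapsto G(\lr(X))$ is convex, as a partial minimum of a convex function. The envelope theorem gives $D_mG(m)(y)=D_y\Psi(y-z,\vartheta(m))$. Since $1/T=\ell/\kappa$ is at most a constant times $\Lambda$, the terminal costs
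\begin{equation}\label{switch}
g(x,m):=g_{\vartheta(m)}(x)\quad\text{(MFG)},\qquad g(x,m):=\tfrac\Lambda2|x-z|^2+\tfrac1TG(m)\quad\text{(MFTC)}
\end{equation}
satisfy (iii). The \emph{switched problem} has this terminal cost and the same $T,\xi,f,I$ as the frozen problems. The next two steps prove the following claim.

\medskip\noindent\textbf{Claim.} \emph{There are $\mu$ and $\theta_-\ne\theta_+$ such that every solution of the frozen problem with parameter $\theta_\pm$ solves the switched problem and satisfies $\vartheta(\lr(X_T))=\theta_\pm$.}

\medskip\noindent\emph{Step 4: the claim for the MFG.} Let $\bar u$ solve the frozen game with parameter $\theta$. By \eqref{apriori}, $\en{\bar u}\le R$. Put
\[
Z:=\bar Y_T,\qquad\Delta:=Z-a_\tau^\theta,\qquad h_i(y):=q_i(y,\theta)-\kappa V_i(y;Z).
\]
By \eqref{K}, \eqref{q1} and \eqref{VLip},
\begin{equation}\label{grow}
h_i(a_i^\theta+d)-h_i(a_i^\theta)\ge\tfrac12|d|^2\qquad\text{for }|d|\ge r .
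\end{equation}
So $h_i$ has a global minimizer $y_i$ within distance $r$ of $a_i^\theta$. We compare $\bar u$ with the control $u=(y_\tau-\xi)/T$, for which $Y_T=y_\tau+\sigma B_T$. By \eqref{twosided},
\[
\e\big[h_\tau(Z)-\min h_\tau\big]\le C\varepsilon .
\]
Since $Dh_i$ is $C$-Lipschitz, we have $|Dh_i|^2\le2C(h_i-\min h_i)$. Together with \eqref{grow}, this gives
\begin{equation}\label{conc}
\mathbb P(|\Delta|\ge r)\le C\varepsilon,\qquad\|\Delta\|_2\le r+C\sqrt\varepsilon,\qquad\e|Dh_\tau(Z)|\le C\sqrt\varepsilon .
\end{equation}
On the event $\{|\Delta|<r\}$, identity \eqref{q2} reads
\[
\partial_\theta\Psi(Z,\theta)=\eta_\tau\cdot\big(\theta\eta_\tau+\Delta-\kappa D_yV_\tau(Z;Z)-Dh_\tau(Z)\big).
\]
By \eqref{VLip}, this differs from $\eta_\tau\cdot\big(\theta\eta_\tau-\kappa D_yV_\tau(a_\tau^\theta;a_\tau^\theta)\big)$ by at most $r+\kappa L(r+\|\Delta\|_2)+|Dh_\tau(Z)|$. On the complementary event, both this last expression and $\partial_\theta\Psi$ are bounded by $C$. Thus, for small $\varepsilon$, \eqref{conc} gives
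\[
\Big|\e[\partial_\theta\Psi(Z,\theta)]-\theta\|\eta_\tau\|_2^2+\kappa\Phi_c(\theta)\Big|\le C_0r+C\sqrt\varepsilon\le\tfrac32 .
\]
Choose $\mu:=\frac\kappa2\big(\Phi_c(1)+\Phi_c(-1)\big)$ and $\theta_\pm:=\pm1$. The terminal law is $m_T=\lr(z+Z)$. For $\theta=\pm1$, condition \eqref{res:G} gives
\[
\theta\,k_{m_T}'(\theta)\le\|\eta_\tau\|_2^2+1+\tfrac32-\tfrac12\kappa\delta\le-\tfrac12 .
\]
As $k_{m_T}$ is convex, it follows that $\vartheta(m_T)=\theta$. Against this flow, an agent in the switched game faces exactly the cost of the frozen game. Hence $\bar u$ solves the switched game.

\medskip\noindent\emph{Step 5: the claim for the MFTC problem.} Let $\phi(\theta):=\inf_uTJ_\theta(u;u)$. By \eqref{apriori}, the infimum may be restricted to $\en u\le R$. For any $Z\in L^2$ and $\Delta=Z-a_\tau^\theta$, relations \eqref{K}, \eqref{q1} and \eqref{VLip} give
\[
\e\big[q_\tau(Z,\theta)-\kappa V_\tau(Z;Z)\big]-\tfrac12\theta^2\|\eta_\tau\|_2^2+\kappa\Gamma_c(\theta)\ge\e\big[K\chi(\Delta)-C_0|\Delta|\big]\ge-C_0r\ge-1 .
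\]
We use this in \eqref{twosided} for a lower bound on $\phi$, and the control $u=(a_\tau^\theta-\xi)/T$ for an upper bound. For small $\varepsilon$, we obtain
\[
\Big|\phi(\theta)-C_*-\tfrac12\theta^2\|\eta_\tau\|_2^2+\kappa\Gamma_c(\theta)\Big|\le1+C\varepsilon\le\tfrac54 .
\]
The function $\tilde\phi(\theta):=\phi(\theta)+\frac12\theta^2$ is continuous, because $\partial_\theta\Psi$ is bounded. By \eqref{res:C},
\[
\tilde\phi(1)+\tilde\phi(-1)-2\tilde\phi(0)\le2-\kappa\delta+5<0 .
\]
So $\tilde\phi$ is not convex on $[-1,1]$. Let $(\theta_-,\theta_+)$ be a maximal interval on which it lies strictly above its convex envelope, and let $-\mu$ be the slope of the envelope there. Then both $\theta_-$ and $\theta_+$ minimize $\tilde\phi(\theta)+\mu\theta$.

The cost of $u$ in the switched problem, multiplied by $T$, is
\[
\min_{|\theta|\le1}\big\{TJ_\theta(u;u)+\tfrac12\theta^2+\mu\theta\big\},
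\]
and this minimum is attained only at $\vartheta(\lr(X_T))$. Its infimum over $u$ is $\min_\theta\{\tilde\phi(\theta)+\mu\theta\}$. An optimal control of the frozen problem with parameter $\theta_\pm$ attains this value at $\theta=\theta_\pm$. This proves the claim.

\medskip\noindent\emph{Step 6: conclusion.} If $b$ were compensable with level $\Lambda$, both frozen problems would have a solution. By the claim, the switched problem would have two, which is a contradiction. In the rigid case the input is deterministic, so the argument also rules out compensability without inputs.

Steps 2--5 apply unchanged to weak controls. It remains to show that the frozen problems have weak solutions. Let $\mathcal A$ be the set of laws $\mathbb Q$ of $(\tau,B,\int_0^\cdot u\,ds)$ on $\{1,\dots,N\}\times C([0,T];\br^n)^2$ over all weak controls with $\en u\le R$. This set is convex, and it is tight by the Arzel\`a--Ascoli theorem. It is closed, because the energy is lower semicontinuous and the independence of the increments of $B$ from the past survives weak limits.

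Second moments are bounded on $\mathcal A$. Hence convergence in $\mathcal A$ implies $W_1$-convergence of each $\lr(X_s)$. It therefore implies convergence in law of
\[
\int_0^\cdot v\,ds=X-\xi-\sigma B-\int_0^\cdot b(X_s,\lr(X_s))\,ds .
\]
The remaining costs are continuous and bounded below. So $J_\theta(\mathbb Q;\mathbb Q)$ is lower semicontinuous and attains its minimum on $\mathcal A$. By \eqref{apriori}, a minimizer solves the frozen MFTC problem.

For the game, put $H(\mathbb Q,\mathbb Q'):=J_\theta(\mathbb Q;\mathbb Q)-J_\theta(\mathbb Q';\mathbb Q)$. The second term is continuous in $\mathbb Q$ by dominated convergence. Thus $H$ is lower semicontinuous in $\mathbb Q$, affine in $\mathbb Q'$, and zero on the diagonal. For such a function on a compact convex set, Ky Fan's inequality \cite{Fan} provides $\mathbb Q$ with $H(\mathbb Q,\mathbb Q')\le0$ for all $\mathbb Q'\in\mathcal A$. By \eqref{apriori}, controls outside $\mathcal A$ do no better. Hence $\mathbb Q$ is a weak solution of the frozen game.
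\end{proof}

The following elementary lemma converts the absence of resonance into structure.

\begin{lemma}\label{lem:calc}
(i) Let $V:\br^k\to\br$ have a Lipschitz gradient. Suppose that, at almost every $a$, one of the identities
\[
\eta\cdot\big(DV(a+\eta)-DV(a-\eta)\big)=0,\qquad V(a+\eta)+V(a-\eta)-2V(a)=0
\]
holds for all small $\eta$. Then $V$ is affine.

(ii) Let $\alpha\in C^1(\br^k;\br^k)$ have a bounded derivative. Suppose that $a\mapsto\oint\alpha(a+c)\cdot dc$ is affine for every closed polygon $c$ starting at $0$. Then the skew-symmetric part of $D\alpha$ is a constant matrix $A$, and $\alpha(x)-Ax$ is a gradient.
\end{lemma}

\begin{proof}
In (i), $DV$ is differentiable almost everywhere, and either identity forces $D^2V=0$ at almost every such point. In (ii), take a square of side $t$ in the coordinate plane $(i,j)$, divide by $t^2$, and let $t\to0$. By Green's formula, $\partial_i\alpha_j-\partial_j\alpha_i$ is a pointwise limit of affine functions. It is therefore affine, and being bounded it is constant.
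\end{proof}

\section{Compensable Drifts for MFG}\label{sec:mfg}

We call $k(x,m)$ \emph{translation invariant} if $k(x+y,\lr(X+y))=k(x,\lr(X))$ for all $x,y\in\br^n$ and $X\in L^2$. Convolutions with $m$ are the basic examples.

\begin{theorem}\label{thm:mfg}
Under Assumptions (H1) and (H2), the drift $b$ is compensable for the MFG if and only if it has the form \eqref{form:G} with $A$ skew-symmetric. In that case, every level $\Lambda\ge\frac92L^2+2L$ suffices.

Suppose in addition that
\begin{equation}\label{special}
b(x,m)=\alpha(x)+k(x,m)+k_0(m),
\end{equation}
where each term satisfies (H1) and $k$ is translation invariant. Then \eqref{form:G} is also equivalent to compensability without inputs.
\end{theorem}

\subsection{Well-posedness}

\begin{proof}[Proof of sufficiency]
The matrices $A$ and $D^2U$ are the skew-symmetric and symmetric parts of $D_xb$, so both are bounded by $L$. The map $b_0$ is $L$-Lipschitz. We take the total velocity $w=v+b(X,m)$ as the control, so that $X_s=\xi+\int_0^sw_t\,dt+\sigma B_s$. As $\tr(\sigma\sigma^\top A)=0$, It\^o's formula gives
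\[
\e\int_0^Tw\cdot DU(X)\,ds=\e[U(X_T)-U(\xi)]-\frac12\,\e\int_0^T\tr(\sigma\sigma^\top D_xb)\,ds .
\]
Expanding $\frac12|w-b|^2$, we see that $J$ equals, up to the constant $\e[U(\xi)]$,
\[
\widetilde J(w;m):=\e\left[\int_0^T\Big(\tfrac12|w|^2-w\cdot\big(AX+b_0(m)\big)+\cw+f+I\cdot X\Big)ds+g(X_T,m_T)-U(X_T)\right].
\]
Its derivative in the direction $\zeta$, with $Y:=\int_0^\cdot\zeta\,ds$, is
\begin{align*}
\langle\nabla\widetilde J(w;m),\zeta\rangle=\e\bigg[&\int_0^T\Big(\big(w-AX-b_0(m)\big)\cdot\zeta-w\cdot AY+(D_x\cw+D_xf+I)\cdot Y\Big)ds\\
&+\big(D_xg(X_T,m_T)-DU(X_T)\big)\cdot Y_T\bigg].
\end{align*}
Let $\mathcal M(w)$ be $\nabla\widetilde J(w;m)$ evaluated at the flow $m$ generated by $w$. This is a Lipschitz map of $\lr^2_\f(0,T)$ into itself. For $\zeta=w'-w$, Assumption (H2) and \eqref{mono} give
\begin{align}
\langle\mathcal M(w')-\mathcal M(w),\zeta\rangle
&\ge\int_0^T\Big(\|\zeta_s\|_2^2-3L\|\zeta_s\|_2\|Y_s\|_2+(\Lambda-2L)\|Y_s\|_2^2\Big)ds+(\Lambda-L)\|Y_T\|_2^2\notag\\
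&\ge\frac12\int_0^T\|\zeta_s\|_2^2\,ds.\label{strong}
\end{align}
Hence $w\mapsto w-t\mathcal M(w)$ is a contraction for small $t>0$, and $\mathcal M$ has exactly one zero.

Every solution of the MFG is a zero of $\mathcal M$. For the converse, apply \eqref{mono} to variables that equal $x$ and $x'$ on an event of probability $p$, and that coincide, with a fixed conditional law, elsewhere. Dividing by $p$ and letting $p\to0$ shows that $f-\frac\Lambda2|x|^2$ and $g-\frac\Lambda2|x|^2$ are convex in $x$ for each fixed measure. The estimate \eqref{strong} therefore also holds for $\nabla\widetilde J(\cdot\,;m)$ with $m$ fixed. So $\widetilde J(\cdot\,;m)$ is convex, and the zero of $\mathcal M$ solves the MFG.
\end{proof}

\begin{remark}
Inequality \eqref{strong} is an integrated form of the $\beta$-monotonicity of \cite{BHTY}. Here $\beta$ is the total velocity rather than the control, and the adjoint process is shifted by $DU(X)$. No pointwise bound on the adjoint process is needed.
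\end{remark}

\subsection{Rigidity}

By Theorem~\ref{thm:res}, the next lemma completes the proof of Theorem~\ref{thm:mfg}.

\begin{lemma}\label{lem:mfg}
Under Assumption (H1), if $b$ is not resonant for the MFG, then it has the form \eqref{form:G}. For a drift as in \eqref{special}, it suffices that $b$ is not rigidly resonant.
\end{lemma}

\begin{proof}
\emph{Step 1: dependence on the measure.} Suppose that $b$ is not resonant. Let $m$ be uniform on distinct points $a_2,\dots,a_N$, and let $m'$ be the empirical measure of points $a_2',\dots,a_N'$. Add a further point $a_1$ with weight $\pi_1$, and give the others equal weights. Take $\eta=(\eta_1,0,\dots,0)$ with $\eta_1$ small; the admissible size does not depend on $\pi_1$.

Fix a unit vector $e$ and $t>0$. Consider the polygon that moves the first point by $te$, then moves the others from $a_i$ to $a_i'$, then returns the first point, and finally returns the others. By Remark~\ref{rk:loop}, $\Phi_c(1)=\Phi_c(-1)$. Dividing by $\pi_1$ and letting $\pi_1\to0$, we obtain $\eta_1\cdot(DV(a_1+\eta_1)-DV(a_1-\eta_1))=0$, where
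\[
V(x):=\int_0^te\cdot\big[b(x+t'e,m)-b(x+t'e,m')\big]dt' .
\]
By Lemma~\ref{lem:calc}(i), $V$ is affine. It is bounded by $tLW_1(m,m')$, so it is constant. Dividing by $t$ and letting $t\to0$, we see that $b(x,m)-b(x,m')$ does not depend on $x$. By density, this holds for all $m,m'$. Thus $b$ is as in \eqref{special} with $k=0$, and it remains to prove the second assertion.

\medskip\noindent\emph{Step 2: the external field.} Let $b$ be as in \eqref{special} and not rigidly resonant. Take $N=1$ and a closed polygon $c$. The matrix $D_xk(x,\delta_x)$ is constant, so it contributes nothing to $\Phi_c$. Hence $\ell\Phi_c(\theta)=\eta\cdot DV(a^\theta)$ with $V(a):=\oint\alpha(a+c)\cdot dc$. By Remark~\ref{rk:loop} and Lemma~\ref{lem:calc}, $\alpha=Ax+DU$ with $A$ skew-symmetric.

\medskip\noindent\emph{Step 3: the interaction.} Take a configuration as in Step 1, and the rigid route $c_i(t)=te$, $0\le t\le\ell$. We have
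\[
\int_0^\ell e\cdot D\alpha(x+te)\eta_1\,dt=\ell\,e\cdot A\eta_1+\big(DU(x+\ell e)-DU(x)\big)\cdot\eta_1 .
\]
So $\alpha$ contributes at most $4L|\eta_1|^2/\ell$ to $|\Phi_c(1)-\Phi_c(-1)|$. By translation invariance,
\[
\lim_{\ell\to\infty}\big(\Phi_c(1)-\Phi_c(-1)\big)=\pi_1\,e\cdot\big[D_xk(a_1+\eta_1,m_{a+\eta})-D_xk(a_1-\eta_1,m_{a-\eta})\big]\eta_1 .
\]
This limit is odd in $e$. It must vanish, since otherwise $b$ would be rigidly resonant. Divide by $\pi_1$, let $\pi_1\to0$, and apply Lemma~\ref{lem:calc}(i) to $e\cdot k(\cdot,m)$. It follows that $k(\cdot,m)$ is affine, first for the measures of Step 1 and then for all $m$. The affine function $k(\cdot,m)-k(\cdot,\delta_0)$ is bounded, hence constant. So $k$ is a fixed linear map of $x$ plus a function of $m$. Adding the skew-symmetric part of that map to $A$ and absorbing its symmetric part into $DU$ gives \eqref{form:G}.
\end{proof}

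\section{Compensable Drifts for MFTC Problem}\label{sec:mftc}

The planner takes into account how the distribution affects the work done on all agents. The relevant gradient structure is therefore that of the whole population.

\begin{theorem}\label{thm:mftc}
Under Assumptions (H1) and (H2$'$), the drift $b$ is compensable for the MFTC problem if and only if it has the form \eqref{form:C} with $A,\bar A$ skew-symmetric. In that case, every level $\Lambda\ge5L+2(|A|+|\bar A|)^2$ suffices.

Suppose in addition that
\begin{equation}\label{pair}
b(x,m)=\alpha(x)+\int_{\br^n}DS(x-y)\,m(dy),
\end{equation}
where $\alpha$ and $DS$ have bounded Lipschitz derivatives. Then \eqref{form:C} is also equivalent to compensability without inputs.
\end{theorem}

\subsection{Well-posedness}

\begin{proof}[Proof of sufficiency]
Write $\mathbf AX:=AX+\bar A\,\e[X]$ and $\hat b:=\partial_\mu\cu$. We again use $w=v+b(X,\lr(X))$ as the control. The field $\hat b$ is Lipschitz, and $D_x\hat b$ is bounded and jointly continuous. The chain rule for flows of marginal laws \cite[Theorem 5.99]{CD} therefore applies, and it states that
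\[
\cu(\lr(X_T))-\cu(\lr(\xi))=\e\int_0^T\Big(\hat b\cdot w+\tfrac12\tr(\sigma\sigma^\top D_x\hat b)\Big)ds .
\]
Put $F_s(X):=\e[\cw(X,\lr(X))+f(s,X,\lr(X))+I_s\cdot X]$. Up to a constant, the cost equals
\begin{equation}\label{planner}
\int_0^T\Big(\tfrac14\|w_s\|_2^2+\big\|\tfrac12w_s-\mathbf AX_s\big\|_2^2+F_s(X_s)-\|\mathbf AX_s\|_2^2\Big)ds+\e[g(X_T,\lr(X_T))]-\cu(\lr(X_T)).
\end{equation}
The gradient of $X\mapsto\e[\cw(X,\lr(X))]$ is $D_x\cw(X,m)+\int D_m\cw(x,m)(X)\,m(dx)$ with $m=\lr(X)$. By (H2$'$), it is $5L$-Lipschitz on $L^2$. Hence $F_s(X)-\|\mathbf AX\|_2^2$ is convex for our choice of $\Lambda$. Since $\mathbf A$ is skew-adjoint,
\[
\e\big[\big(\hat b(X',\lr(X'))-\hat b(X,\lr(X))\big)\cdot(X'-X)\big]\le2L\|X'-X\|_2^2 ,
\]
so the terminal part of \eqref{planner} is convex too. As $X$ is affine in $w$, the functional \eqref{planner} is continuous and strongly convex on $\lr^2_\f(0,T)$. It has exactly one minimizer.
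\end{proof}

\subsection{Rigidity}

By Theorem~\ref{thm:res}, the next lemma completes the proof of Theorem~\ref{thm:mftc}.

\begin{lemma}\label{lem:mftc}
Under Assumption (H1), if $b$ is not resonant for the MFTC problem, then it has the form \eqref{form:C}. For a drift as in \eqref{pair}, it suffices that $b$ is not rigidly resonant.
\end{lemma}

\begin{proof}
Take the weights $\pi_i=1/N$, and consider the field $\mathbf b^N(x):=(b(x_i,m_x))_{i\le N}$ on $(\br^n)^N$. Its derivative has the bounded Lipschitz blocks
\[
\partial_{x_j}\mathbf b^N_i=\delta_{ij}D_xb(x_i,m_x)+\tfrac1ND_mb(x_i,m_x)(x_j).
\]
For a closed polygon, $N\ell\,\Gamma_c(\theta)=\oint\mathbf b^N(a^\theta+c)\cdot dc$. Almost every $a$ has distinct entries. By Remark~\ref{rk:loop} and Lemma~\ref{lem:calc}, the skew-symmetric part of $D\mathbf b^N$ is constant. At $x=0$ its blocks are $\delta_{ij}A+\frac1N\bar A$, where $A$ and $\bar A$ are the skew-symmetric parts of $D_xb(0,\delta_0)$ and $D_mb(0,\delta_0)(0)$. These matrices do not depend on $N$.

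Put $\hat b(x,m):=b(x,m)-Ax-\bar A\int y\,m(dy)$. We have shown that $(\hat b(x_i,m_x))_{i\le N}$ is a gradient for every $N$. Define
\[
\cu(\lr(X)):=\int_0^1\e\big[\hat b(tX,\lr(tX))\cdot X\big]dt .
\]
Path independence gives
\[
\cu(\lr(X+Y))-\cu(\lr(X))=\int_0^1\e\big[\hat b(X+tY,\lr(X+tY))\cdot Y\big]dt
\]
whenever $\lr(X,Y)$ is an empirical measure. Both sides are $W_2$-continuous in $\lr(X,Y)$, so the identity holds for all $X,Y\in L^2$. Since $\hat b$ is Lipschitz, this means that $\hat b=\partial_\mu\cu$.

Now let $b$ be as in \eqref{pair} and not rigidly resonant. Closed polygons with $N=1$ give $\alpha=Ax+DU$ in the same way. Next take $N=2$, equal weights, $a_2=\eta_2=0$, and the rigid route $c_i(t)=te$. Up to an affine function of $\theta$,
\[
\Gamma_c(\theta)=\frac{U(a_1^\theta+\ell e)-U(a_1^\theta)}{2\ell}+\frac14\,e\cdot\big(DS(a_1^\theta)+DS(-a_1^\theta)\big).
\]
The second difference in $\theta$ of the first term is $O(1/\ell)$. That of the second term is independent of $\ell$ and odd in $e$, so it must vanish. By Lemma~\ref{lem:calc}(i), the even function $DS(x)+DS(-x)$ is affine, hence constant. Therefore $S_0(x):=S(x)-DS(0)\cdot x$ is even, and \eqref{form:C} holds with $\bar A=0$ and
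\[
\cu(m)=\int\big(U(x)+DS(0)\cdot x\big)m(dx)+\frac12\iint S_0(x-y)\,m(dx)\,m(dy).\qedhere
\]
\end{proof}

Lemmas~\ref{lem:mfg} and \ref{lem:mftc} also give the following consequence of Theorem~\ref{thm:res}.

\begin{corollary}
Under Assumption (H1), suppose that $b$ does not have the form \eqref{form:G} (resp.\ \eqref{form:C}). Then, for every $\Lambda\ge1$, some MFG (resp.\ MFTC problem) with data as in Theorem~\ref{thm:res}(i)--(iii) has two weak solutions with different terminal laws. The input can be taken deterministic if $b$ is as in \eqref{special} (resp.\ \eqref{pair}).
\end{corollary}

\section{Examples and Other Quadratic Control Costs}\label{sec:ex}

The following drifts satisfy (H1) and (H2$'$) for every $\sigma$. They show that all four combinations occur.
\begin{center}
\begin{tabular}{lccc}
\toprule
Drift & $n$ & Compensable for MFG & Compensable for MFTC\\
\midrule
$\sin x$ & $1$ & yes & yes\\[1mm]
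$\int\sin y\,m(dy)$ & $1$ & yes & no\\[1mm]
$\int\sin(y-x)\,m(dy)$ (Kuramoto) & $1$ & no & yes\\[1mm]
$(\sin x_2,0)$ (shear flow) & $2$ & no & no\\
\bottomrule
\end{tabular}
\end{center}
For the second drift, the two-particle field $\frac12(\sin x_1+\sin x_2)(1,1)$ is not a gradient. The third is the Wasserstein gradient of $\frac12\iint\cos(x-y)\,m(dx)m(dy)$, but its derivative in $x$ depends on $m$. The fourth has a non-constant curl. The negative answers in the last two rows hold without inputs. No answer changes if the drift is multiplied by a nonzero constant, however small.

The gradient in \eqref{form:G} is taken in the metric defined by the control cost. A theory that allows all control costs therefore has no room for it.

\begin{corollary}
Let $n\ge2$ and assume (H1). The drift $b$ is compensable for the MFG with control cost $\frac12v\cdot Rv$ for every symmetric positive definite $R$, with a level that may depend on $R$, if and only if $b(x,m)=b_1x+b_0(m)$ for a constant matrix $b_1$.
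\end{corollary}

\begin{proof}
The change of variables $(x,v)\mapsto(R^{1/2}x,R^{1/2}v)$ reduces the problem to \eqref{problem}. It preserves (H1) with a new constant, and it changes levels of monotonicity by a bounded factor. A drift $b_1x+b_0(m)$ keeps its form and satisfies (H2), so Theorem~\ref{thm:mfg} gives sufficiency.

Conversely, Theorem~\ref{thm:res} and Lemma~\ref{lem:mfg} show that $D_xb$ does not depend on $m$. They also show that, with $E(x):=D_xb(x)-D_xb(0)$, the matrix $RE(x)$ is symmetric for every $R$. So $E(x)$ is symmetric and commutes with every $R$, which gives $E(x)=\lambda(x)I_n$. The $i$-th component of $b-D_xb(0)x$ then depends on $x$ only through $x_i$. Hence $\lambda$ is a function of $x_1$ alone, and also of $x_2$ alone. It follows that $\lambda\equiv\lambda(0)=0$.
\end{proof}

\begin{remark}
We indicate the limits of these results. For drifts outside \eqref{special} and \eqref{pair}, our proofs of necessity use random inputs, and we do not claim that they can be avoided. The inputs in Theorem~\ref{thm:res} are large, so a level $\Lambda$ that grows with the size of the input is not excluded. Finally, (H2) and (H2$'$) enter only in the proofs of sufficiency, and we have not determined how far they can be weakened.
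\end{remark}

\end{document}
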